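\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Lam}{\Lambda}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Positive normal mixtures for the multinomial logistic-normal integral in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monahan and Stefanski approximate the logistic function uniformly by a short mixture of normal distribution functions, which gives a finite sum for the binary logistic-normal integral. We ask how the length of such a mixture must grow when the response has \(d+1\) categories. For positive weights, arbitrary means and covariance matrices, and any fixed uniform error in \((0,1/2)\), we prove that the least number of terms has exact order \((\log d)^{3/2}\). Sampling gives only a bound linear in \(d\). The same order holds for the product of \(d\) logistic functions. Its attainment requires both means and covariances to vary: for the product, a common covariance needs order \(d\) terms and zero means need \(d^{1/2+o(1)}\). The main lower bound rests on Ehrhard's inequality. The upper bound gives a mixture of probit models with independent errors that reproduces the multinomial logit to any fixed accuracy in total variation, at all utilities simultaneously.
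\end{abstract}

\section{Introduction}
\label{sec:intro}

A logistic random variable is a centred normal variable with a random variance~\cite{AM,St}. Monahan and Stefanski~\cite{MS} used this fact to approximate \(\Lam(x)=1/(1+e^{-x})\) uniformly by \(\sum_k w_k\Phi(s_kx)\), where \(\Phi\) is the standard normal distribution function. Li~\cite{Li} recently certified the best such mixtures with up to eleven terms. Each term integrates exactly against a normal density, so one mixture serves the logistic-normal integral at every mean and variance with a single error bound.

That theory concerns one binary response. Its two usual multivariate extensions lead to the distribution functions
\begin{equation}\label{eq:targets}
 \Lam_d(x)=\frac{1}{1+\sum_{i=1}^d e^{-x_i}},
 \qquad \Pi_d(x)=\prod_{i=1}^d\Lam(x_i),\qquad x\in\R^d .
\end{equation}
The first is the multivariate logistic distribution function~\cite{MA}. It is also one coordinate of the softmax, namely the probability of the reference category in a logit model with \(d+1\) categories. The second is the joint probability of \(d\) conditionally independent binary responses. Write \(\Phi_d(\cdot\,;\mu,\Sigma)\) for the distribution function of \(N(\mu,\Sigma)\), and consider
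\begin{equation}\label{eq:mixture}
 F(x)=\sum_{k=1}^K w_k\,\Phi_d(x;\mu_k,\Sigma_k),
 \qquad w_k>0,\quad \sum_k w_k=1,\quad \Sigma_k\succ0 .
\end{equation}
For \(G\in\{\Lam_d,\Pi_d\}\) the logistic-normal integral is \(I(\eta,V)=\E\,G(\eta+m)\) with \(m\sim N(0,V)\). Integrating \eqref{eq:mixture} term by term gives
\begin{equation}\label{eq:integral}
 \Bigl|I(\eta,V)-\sum_{k=1}^K w_k\,\Phi_d(\eta;\mu_k,\Sigma_k+V)\Bigr|
 \le \|G-F\|_\infty
\end{equation}
for all \(\eta\) and \(V\). How many terms are needed to keep the right-hand side small as \(d\) grows?

Existing methods give two upper bounds. One can approximate each latent error separately, by the mixtures above or by the ten-term normal mixture for the Gumbel law of Fr\"uhwirth-Schnatter and Fr\"uhwirth~\cite{FF}. Expanding the product then gives exponentially many terms. Alternatively, an empirical distribution of \(O(d/\eps^2)\) points has uniform error \(\eps\), as in the star-discrepancy theorem of Heinrich, Novak, Wasilkowski, and Wo\'zniakowski~\cite{HNWW}. Chierichetti, Kumar, and Tomkins~\cite{CKT} likewise approximate any random utility model by linearly many rankings.

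Other related work addresses different questions. Pirjol~\cite{Pi} evaluates the univariate integral by series. McFadden and Train~\cite{MT} approximate general choice models by mixtures of logits, which is the opposite direction to ours. Ma, Wu, and Yang~\cite{MWY} prove lower bounds for location mixtures and for scale mixtures, and they point out the difficulty of varying both parameters. We know of no earlier sublinear upper bound for \eqref{eq:mixture}, and of no lower bound that grows with \(d\).

This paper determines the order of growth at every fixed error \(\eps\in(0,1/2)\). The contributions are the following.
\begin{enumerate}
\item Every mixture \eqref{eq:mixture} within \(\eps\) of \(\Lam_d\) or \(\Pi_d\) has at least \(c_\eps(\log d)^{3/2}\) terms, whatever correlations its components carry (Section~\ref{sec:lower}).
\item Some mixture with at most \(C_\eps(\log d)^{3/2}\) equally weighted terms attains that error (Section~\ref{sec:upper}).
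\item Restricting the parameters costs a power of \(d\). A common covariance needs order \(d\) terms, and zero means need \(d^{1/2+o(1)}\) terms for \(\Pi_d\) (Theorem~\ref{thm:restricted}).
\item The order \((\log d)^{3/2}\) persists when the mixture is tuned to one covariance \(V\) with bounded diagonal, and when the whole choice distribution is approximated in total variation (Section~\ref{sec:application}).
\end{enumerate}

\section{The minimax normal mixture in \texorpdfstring{\(d\)}{d} dimensions}
\label{sec:results}

Fix \(G\in\{\Lam_d,\Pi_d\}\). Let \(\Delta^\star_{K,d}\) be the infimum of \(\|G-F\|_\infty\) over mixtures \eqref{eq:mixture} with at most \(K\) terms, and let \(K_d(\eps)\) be the least number of terms of a mixture with \(\|G-F\|_\infty\le\eps\). Inequalities between vectors are coordinatewise, and distribution functions are extended to \((-\infty,\infty]^d\) by taking limits.

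Singular covariances would not change any result below. Convolution with \(N(0,\tau I)\) does not increase the uniform distance between two distribution functions, and it moves a continuous target arbitrarily little as \(\tau\to0\). We call this step \emph{smoothing}.

\subsection{Growth of the number of terms}

\begin{theorem}[Exact order in the dimension]\label{thm:main}
For each \(\eps\in(0,1/2)\) there are positive constants \(c_\eps,C_\eps\) such that, for both targets and all \(d\ge2\),
\[
 c_\eps(\log d)^{3/2}\le K_d(\eps)\le C_\eps(\log d)^{3/2}.
\]
\end{theorem}

The exponent arises as follows. Each coordinate must have an exponential tail up to levels of order \(\log d\). One normal law can follow that tail over a window of length about \(\sqrt{\log d}\), so about \(\sqrt{\log d}\) windows are needed. Each window must in turn be served by about \(\log d\) components, since otherwise many coordinates would rely on the same small part of the mixture. Sections~\ref{sec:lower} and~\ref{sec:upper} give the proof.

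\begin{corollary}[Threshold]\label{cor:threshold}
Let \(d\to\infty\) and \(K=K(d)\ge1\). If \(K/(\log d)^{3/2}\to\infty\), then \(\Delta^\star_{K,d}\to0\). If \(K/(\log d)^{3/2}\to0\), then \(\Delta^\star_{K,d}\to1/2\).
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} it remains to show that \(\Delta^\star_{1,d}\le1/2\). For fixed \(d\), the distribution function of \(N(0,I+n^2\one\one^\top)\) is uniformly within \(O(1/n)\) of \(\Phi(\min_i x_i/n)\). This tends to \(1/2\) where \(\min_i x_i\) is bounded. Where \(|\min_i x_i|\) is large, it lies on the same side of \(1/2\) as \(G(x)\). Let \(n\to\infty\).
\end{proof}

\subsection{Location mixtures and scale mixtures}

The mixtures of~\cite{MS,Li} have zero means. Define \(K_d^{\mathrm{scale}}(\eps)\) as \(K_d(\eps)\) under the restriction that every \(\mu_k=0\), with the covariances still arbitrary. Define \(K_d^{\mathrm{loc}}(\eps)\) under the restriction \(\Sigma_1=\dots=\Sigma_K\).

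\begin{theorem}[Restricted families]\label{thm:restricted}
Fix \(\eps\in(0,1/2)\) and let \(d\to\infty\).
\begin{enumerate}
\item For both targets, \(K_d^{\mathrm{loc}}(\eps)\) lies between two positive multiples of \(d\), with constants depending on \(\eps\).
\item For \(\Pi_d\), \(K_d^{\mathrm{scale}}(\eps)=d^{1/2+o(1)}\). The lower bound also holds for \(\Lam_d\).
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:restricted}.

\begin{remark}[Zero means cannot reach the softmax]
For \(d\ge2\), a zero-mean mixture \(Y\) is symmetric, so
\[
 P(Y_1\le-y,\,Y_2\le-y)=1-P(Y_1\le y)-P(Y_2\le y)+P(Y_1\le y,\,Y_2\le y).
\]
Under \(\Lam_d\) with \(y=\log4\), the two sides are \(1/9\) and \(1/15\). Four values of the distribution function are involved. Every zero-mean mixture therefore has error at least \(1/90\), however many terms it has.
\end{remark}

\section{Lower bound: Tails on an orthant}
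\label{sec:lower}

Put \(t(x)=\sum_i e^{-x_i}\). For \(0<\delta\le1/8\), call a distribution function \(F\) \emph{\(\delta\)-separating} if
\begin{equation}\label{eq:sep}
 F(x)-F(x')\ge8\delta\qquad\text{whenever } t(x)\le\delta \text{ and } t(x')\ge1/\delta .
\end{equation}
Both targets satisfy
\begin{equation}\label{eq:sandwich}
 1-t(x)\le G(x)\le\frac1{1+t(x)} .
\end{equation}
Hence \(\|G-F\|_\infty\le\eps<1/2\) implies \eqref{eq:sep} with \(\delta=(1-2\eps)/10\). The lower bound of Theorem~\ref{thm:main} thus follows from the next result.

\begin{theorem}[Lower bound]\label{thm:lower}
A \(\delta\)-separating mixture \eqref{eq:mixture} has \(K\ge c_\delta(\log d)^{3/2}\), where \(c_\delta>0\) depends only on \(\delta\).
\end{theorem}

In this section \(F\) is such a mixture, \(Y\) has distribution function \(F\), and \(\kappa\) is its component label. For a set \(T\) of labels, write \(w(T)=\sum_{k\in T}w_k\).

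\subsection{Localisation}

A fixed absolute error says nothing directly about small tail probabilities. They can nevertheless be controlled on one event, as in Nikishin's weak-type theorem~\cite{Ni}. The variational argument below makes that event an orthant. Its convexity is what allows us to handle arbitrary correlations.

\begin{lemma}[Exponential tails on an orthant]\label{lem:orthant}
There is \(x^*\in(-\infty,\infty]^d\) with \(t(x^*)\le\delta\) such that
\[
 P(Y\le x^*,\ Y_i>y)\le e^{-y}/\delta\qquad\text{for all } i \text{ and all } y\in\R .
\]
\end{lemma}

\begin{proof}
The function \(F+t/\delta\) is continuous on \((-\infty,\infty]^d\). It equals one at \((\infty,\dots,\infty)\) and exceeds one outside the compact set \(\{t\le\delta\}\). It therefore has a global minimiser \(x^*\) in that set. For \(y<x_i^*\), replace \(x_i^*\) by \(y\) to obtain \(x'\). The probability in question is
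\[
 F(x^*)-F(x')\le\frac{t(x')-t(x^*)}{\delta}\le \frac{e^{-y}}{\delta}.
\]
For \(y\ge x_i^*\) it is zero.
\end{proof}

Define
\[
 a_{ik}(y)=P(Y\le x^*,\ Y_i>y\mid\kappa=k),\qquad g_{ik}(y)=e^ya_{ik}(y).
\]
The lemma states that
\begin{equation}\label{eq:budget}
 \sum_k w_k\,g_{ik}(y)\le1/\delta\qquad\text{for all } i,y .
\end{equation}
In the other direction, let \(S\) be a set of at least \(e^h/\delta\) coordinates. Apply \eqref{eq:sep} to \(x^*\) and the vector equal to \(h\) on \(S\) and \(\infty\) elsewhere. This gives
\begin{equation}\label{eq:exceed}
 P\bigl(Y\le x^*,\ \max_{i\in S}Y_i>h\bigr)\ge8\delta .
\end{equation}
By a union bound, every set \(T\) of labels then satisfies
\begin{equation}\label{eq:union}
 8\delta\le w(T)+e^{-h}\sum_{i\in S}\sum_{k\notin T}w_k\,g_{ik}(h).
\end{equation}

\subsection{The window of one component}

Ehrhard's inequality~\cite{Eh} states that, for a Gaussian measure \(\gamma\), convex sets \(A,B\) of positive measure, and \(0<s<1\),
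\[
 \Phi^{-1}\bigl(\gamma(sA+(1-s)B)\bigr)\ge s\,\Phi^{-1}(\gamma(A))+(1-s)\,\Phi^{-1}(\gamma(B)).
\]
Apply it to the sets \(\{x\le x^*,\ x_i>y\}\) at two values of \(y\). It shows that
\begin{equation}\label{eq:ehrhard}
 a_{ik}(y)=\Phi(-u_{ik}(y)),\qquad u_{ik}\text{ convex and nondecreasing on }(-\infty,x_i^*).
\end{equation}

\begin{lemma}[Window bound]\label{lem:window}
There is an absolute constant \(C_0\) such that, for all \(i,k\) and all \(H,\lambda\ge1\),
\[
 \int_0^H g_{ik}(y)\,\one\{g_{ik}(y)\le\lambda\}\,dy\le C_0\lambda\sqrt H .
\]
\end{lemma}

\begin{proof}
Drop the indices. Let \(\phi=\Phi'\) and \(\chi(u)=-\log\Phi(-u)\). Then \(\chi'=\phi(u)/\Phi(-u)>\max(u,0)\) and \(\chi''=\chi'(\chi'-u)>0\). The continuous positive function \((1+\chi)\chi''/\chi'^2\) tends to \(\infty\) as \(u\to-\infty\). It tends to \(1/2\) as \(u\to\infty\), because \(\chi'=u+u^{-1}+O(u^{-3})\). So for an absolute \(c_0>0\),
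\begin{equation}\label{eq:chi}
 \frac{\chi''}{\chi'}\ge c_0\,\frac{\chi'}{1+\chi}\qquad\text{on }\R .
\end{equation}

The points with \(a(y)<e^{-2H}\) contribute at most \(He^{-H}\le1\) to the integral. The remaining points of \([0,H]\) form an interval on which \(\psi=\chi\circ u=-\log a\) is convex and at most \(2H\). Use right derivatives, put \(\omega=1/(2\sqrt H)\), and divide this interval into the three intervals where
\[
 \psi'\le1-\omega,\qquad |\psi'-1|<\omega,\qquad \psi'\ge1+\omega .
\]
On each outer interval \(g=e^{y-\psi}\) is monotone and \(g\le|g'|/\omega\). Each therefore contributes at most \(\lambda/\omega=2\lambda\sqrt H\).

Let \(y_1<y_2\) lie in the middle interval. Since \(\psi'=\chi'(u)u'\) and \(0<u'(y_1)\le u'(y_2)\),
\[
 \log\frac{\chi'(u(y_2))}{\chi'(u(y_1))}\le\log\frac{1+\omega}{1-\omega}\le3\omega .
\]
By \eqref{eq:chi}, the left-hand side is at least
\[
 \frac{c_0\,(\psi(y_2)-\psi(y_1))}{1+2H}\ge \frac{c_0\,(y_2-y_1)}{6H}.
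\]
The middle interval thus has length at most \(9\sqrt H/c_0\), and the integrand on it is at most \(\lambda\).
\end{proof}

\subsection{Counting the components}

The random set in the following proof is adapted from lower bounds on the degree of disperser graphs, such as that of Radhakrishnan and Ta-Shma~\cite{RT}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since \(K\ge1\), we may assume that \(d\) is large in terms of \(\delta\). Put
\[
 H=\tfrac12\log d,\qquad r=\frac{\log d}{4\log(1/\delta)},\qquad
 \lambda_k=\frac1{\delta^2}+\frac1{\delta r w_k}.
\]
Fix \(h\in[0,H]\) and let \(T_i=\{k:g_{ik}(h)>\lambda_k\}\). By \eqref{eq:budget}, \(\sum_{k\in T_i}(w_k/\delta+1/r)\le1\), so
\[
 w(T_i)\le\delta,\qquad |T_i|\le r .
\]
Call the coordinate \(i\) \emph{poor} if \(\sum_{k\notin T_i}w_kg_{ik}(h)<\delta^2\). We claim that fewer than \(d/2\) coordinates are poor.

Suppose otherwise. Form a random set \(T\) by including each label independently with probability \(\delta\). The event \(T_i\subset T\) has probability at least \(\delta^r=d^{-1/4}\). The event \(w(T\setminus T_i)\le2\delta\) is independent of it and has probability at least \(1/2\), by Markov's inequality. Averaging over the poor coordinates gives one set \(T\) with \(w(T)\le3\delta\) that contains \(T_i\) for at least \(d^{3/4}/4\) of them.

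Choose \(\lceil e^h/\delta\rceil\) of these coordinates to form \(S\). This is possible for large \(d\), uniformly in \(h\), because \(e^h\le\sqrt d\). Now \eqref{eq:union} gives
\[
 8\delta\le3\delta+e^{-h}\cdot\frac{2e^h}{\delta}\cdot\delta^2=5\delta,
\]
a contradiction.

By the claim, every \(h\in[0,H]\) satisfies
\[
 \frac1d\sum_{i,k}w_k\,g_{ik}(h)\,\one\{g_{ik}(h)\le\lambda_k\}\ge\frac{\delta^2}{2}.
\]
Integrating in \(h\) and applying Lemma~\ref{lem:window} yields
\[
 \frac{\delta^2H}{2}\le C_0\sqrt H\sum_k w_k\lambda_k
 =C_0\sqrt H\Bigl(\frac1{\delta^2}+\frac{K}{\delta r}\Bigr).
\]
For large \(d\) this gives \(K\ge\delta^3r\sqrt H/(4C_0)\), as required.
\end{proof}

\section{Upper bound: A sampled location-scale mixture}
\label{sec:upper}

We first approximate a product law. In this section \(a\) is either the logistic survival function \(1-\Lam(y)\) or the Gumbel survival function \(1-\exp(-e^{-y})\), and \(p=-a'\). In both cases
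\begin{equation}\label{eq:tails}
 1-2e^{-y}\le e^yp(y)\le1,\qquad \frac1{1+e^y}\le a(y)\le e^{-y}.
\end{equation}
Let \(a_\theta\) be the survival function of the univariate normal law with parameter \(\theta=(\mu,\sigma)\), where \(\sigma=0\) is allowed. Call a random parameter \(\theta\) \emph{\((\rho,H,B)\)-admissible} if
\begin{equation}\label{eq:admissible}
 |\E\,a_\theta(y)-a(y)|\le\rho\,a(y)\quad(y\le H),\qquad
 a_\theta(y)\le Be^{-y}\quad(y\in\R),
\end{equation}
the second inequality holding for every value of \(\theta\). The number of terms will be proportional to \(B\log d\), so the aim is to make \(B\) small.

\subsection{The univariate mixing law}

The construction builds the right tail from wide normal laws centred far to the left.

\begin{lemma}[A mixing law with small envelope]\label{lem:mixing}
For \(0<\rho\le1/4\) and \(H\ge1\) there is a \((\rho,H,B)\)-admissible parameter with \(1\le B\le C_\rho\sqrt H\).
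\end{lemma}

\begin{proof}
For \(b\in\R\) and \(\sigma\ge1\), the density of \(N(b+\log\sigma-\sigma^2/2,\ \sigma^2)\) at \(y=b+z\) is
\begin{equation}\label{eq:atom}
 e^{-z}\phi(v(\sigma,z)),\qquad v(\sigma,z)=\frac\sigma2+\frac{\log\sigma-z}{\sigma}.
\end{equation}
In particular, its survival function is at most \(e^{b-y}\). For \(z>0\), writing \(\sigma=\sqrt{2z}+\zeta\) gives
\[
 v=\zeta\,\frac{\sigma+\sqrt{2z}}{2\sigma}+\frac{\log\sigma}{\sigma}.
\]
Thus \(v\to\zeta\) as \(z\to\infty\), and \(|v|\ge|\zeta|/2-1\). By dominated convergence, for each fixed \(s\ge1\), both \(\int_s^{2\sqrt z}\phi(v)\,d\sigma\) and \(\int_s^\infty\phi(v)\,d\sigma\) tend to one as \(z\to\infty\).

Put \(\tau=\rho/10\) and choose three constants depending only on \(\rho\). First take \(z_0\ge1\) with \(\int_1^\infty\phi(v)\,d\sigma\le1+\tau\) for \(z\ge z_0\). Next take \(s\ge\sqrt{2z_0}\) with \(\int_s^\infty\phi(v(\sigma,z_0))\,d\sigma\le1\). Since \(v(\sigma,z)\ge v(\sigma,z_0)\ge0\) for \(z\le z_0\) and \(\sigma\ge s\), we then have \(\int_s^\infty\phi(v)\,d\sigma\le1+\tau\) for every real \(z\). Finally take \(z_1\ge s^2\) with \(\int_s^{2\sqrt z}\phi(v)\,d\sigma\ge1-\tau\) for \(z\ge z_1\).

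Set \(H'=H+\log(1/\tau)\), \(A=s+2\sqrt{H'}\), and \(e^b=A/\tau^2\). Mix the laws \eqref{eq:atom} against the measure \(e^{-b}d\sigma\) on \([s,A]\). The resulting density
\[
 q(y)=e^{-y}\int_s^A\phi(v(\sigma,y-b))\,d\sigma
\]
has mass at most \(\tau^2\). It satisfies \(q\le(1+\tau)e^{-y}\) everywhere, and \(q\ge(1-\tau)e^{-y}\) for \(b+z_1\le y\le H'\). Complete it to
\[
 f=q+(p-q)_+\,\one\{y\le b+z_1\},
\]
and regard the second summand as a mixture of point masses. Every law used in \(f\) has survival function at most \(Be^{-y}\), where \(B=e^{b+z_1}\le C_\rho\sqrt H\).

It remains to compare the tails. We have \(f\ge(1-\tau)p\) on \((-\infty,H']\), and \(a(H')\le2\tau a(H)\) by \eqref{eq:tails}. Hence
\[
 \int_y^\infty f\ge(1-3\tau)\,a(y)\qquad(y\le H).
\]
For the reverse inequality, use \(f\le p+(q-p)_+\). If \(y\ge\log(1/\tau)\), then \((q-p)_+(y)\le3\tau e^{-y}\) and \(e^{-y}\le2a(y)\). If \(y<\log(1/\tau)\), then \(\int_\R q\le\tau^2\le2\tau a(y)\). In both cases
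\[
 \int_y^\infty f\le(1+6\tau)\,a(y).
\]
The total mass of \(f\) lies in \([1-3\tau,1+\tau^2]\). Dividing the mixing measure by this mass gives a probability law whose tail has relative error at most \(9\tau/(1-3\tau)\le\rho\) for \(y\le H\).
\end{proof}

\subsection{Sampling the coordinates}

We now draw each coordinate of each component independently from the mixing law. The analysis uses the standard Rademacher estimate for an \(\ell_1\) ball, which here is a bound on \(t(x)\). It needs two published facts.

First, let \(s_1,\dots,s_K\) be independent nonnegative bounded processes on a finite set, and let \(\epsilon_k\) be independent random signs. Symmetrisation and contraction~\cite[Lemma~6.3 and Theorem~4.12]{LT}, applied to \(s\mapsto e^{-s}-1\), give
\begin{equation}\label{eq:contraction}
 \E\sup_x\Bigl|\sum_k\bigl(e^{-s_k(x)}-\E e^{-s_k(x)}\bigr)\Bigr|
 \le4\,\E\sup_x\Bigl|\sum_k\epsilon_ks_k(x)\Bigr| .
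\end{equation}
Second, let each of \(Z_1,\dots,Z_N\) be a sum of independent centred variables bounded in modulus by \(c\), with total variance at most \(v\). Bernstein's maximal inequality~\cite[Corollary~2.6 and Theorem~2.10]{BLM} gives
\begin{equation}\label{eq:bernstein}
 \E\max_j|Z_j|\le\sqrt{2v\log(2N)}+c\log(2N).
\end{equation}

\begin{lemma}[Sampling]\label{lem:sampling}
Let \(d\ge2\), \(0<\rho\le1/4\), and \(H=\log(d/\rho)\), and let \(\theta\) be \((\rho,H,B)\)-admissible with \(B\ge1\). For some \(K\le C_\rho B\log d\) there are values \(\theta_{ik}\) of \(\theta\) such that
\[
 F(x)=\frac1K\sum_{k=1}^K\prod_{i=1}^d\bigl(1-a_{\theta_{ik}}(x_i)\bigr)
 \quad\text{and}\quad Q(x)=\prod_{i=1}^d\bigl(1-a(x_i)\bigr)
\]
satisfy \(\|F-Q\|_\infty\le8\rho\).
\end{lemma}

\begin{proof}
Let the \(\theta_{ik}\) be independent copies of \(\theta\). Let \(\mathcal X\) consist of the vectors with \(t(x)\le3/\rho\) and coordinates in \(\{\infty,H,H-\rho,H-2\rho,\dots\}\). The number \(J\) of finite coordinate values that occur is at most \(C_\rho\log d\). We bound the bias and the fluctuation on \(\mathcal X\), and then pass to all \(x\).

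For the bias, put \(R(s)=\prod_i(1-sa(x_i))_+\). Where \(R(s)>0\), the quantity \(-sR'(s)\) is the probability that exactly one of \(d\) independent events occurs, so it lies in \([0,1]\). On \(\mathcal X\), the mean \(\E F(x)\) lies between \(R(1+\rho)\) and \(R(1-\rho)\), while \(Q(x)=R(1)\). Hence
\[
 |\E F(x)-Q(x)|\le-\log(1-\rho)\le2\rho .
\]

For the fluctuation, put \(M=\log(1/\rho)\) and
\[
 \xi_{ik}(y)=e^y\min\{-\log(1-a_{\theta_{ik}}(y)),\,M\},\qquad
 s_k(x)=\sum_{i:\,x_i<\infty}e^{-x_i}\xi_{ik}(x_i).
\]
The \(k\)th product in \(F\) differs from \(e^{-s_k(x)}\) by at most \(\rho\). Indeed the two agree unless a truncation is active, in which case both lie in \([0,\rho]\). By convexity, \(\min\{-\log(1-\alpha),M\}\le2M\alpha\) for \(0\le\alpha\le1\). So \eqref{eq:admissible} gives, for \(y\le H\),
\[
 0\le\xi_{ik}(y)\le2MB,\qquad \E\,\xi_{ik}(y)\le4M,\qquad \E\,\xi_{ik}(y)^2\le8M^2B .
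\]
For \(x\in\mathcal X\),
\[
 \Bigl|\sum_k\epsilon_ks_k(x)\Bigr|\le\frac3\rho\,\max_{i,y}\Bigl|\sum_k\epsilon_k\xi_{ik}(y)\Bigr|,
\]
where the maximum is over \(dJ\) pairs. With \(\ell=\log(2dJ)\), inequalities \eqref{eq:contraction} and \eqref{eq:bernstein} give
\[
 \E\sup_{x\in\mathcal X}\Bigl|\frac1K\sum_k\bigl(e^{-s_k(x)}-\E e^{-s_k(x)}\bigr)\Bigr|
 \le\frac{12M}{\rho}\Bigl(4\sqrt{\frac{B\ell}{K}}+\frac{2B\ell}{K}\Bigr).
\]
This is at most \(\rho\) for some \(K\le C_\rho B\log d\). Adding the bias and twice the truncation error, we obtain a realisation with \(|F-Q|\le5\rho\) on \(\mathcal X\).

Now suppose that \(t(x)\le1/\rho\). Round its coordinates down and up to the grid, sending those above \(H\) to \(H\) and \(\infty\) respectively. This gives \(x^-\le x\le x^+\), and both vectors lie in \(\mathcal X\), since \(t(x^-)\le e^\rho/\rho+\rho\le3/\rho\).

The derivative of \(Q\) in the direction \((1,\dots,1)\) is \(te^{-t}\) for the Gumbel law and \(Q\sum_ia(x_i)\) for the logistic law. Both are at most one. Therefore \(Q(x^+)-Q(x^-)\le\rho+de^{-H}=2\rho\), and monotonicity gives \(|F(x)-Q(x)|\le7\rho\).

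If \(t(x)>1/\rho\), increase \(x\) to a vector \(x'\) with \(t(x')=1/\rho\). Since \(Q\le1/(1+t)\), we have \(Q(x)\le Q(x')\le\rho\) and \(F(x)\le F(x')\le8\rho\).
\end{proof}

Lemmas~\ref{lem:mixing} and~\ref{lem:sampling}, followed by smoothing, approximate either product law to any fixed accuracy with \(O((\log d)^{3/2})\) terms. This proves the upper bound of Theorem~\ref{thm:main} for \(\Pi_d\).

\subsection{From the Gumbel law to the softmax}

For \(\eta\in\R^{d+1}\) and \(A\subset\{0,\dots,d\}\), write
\[
 \pi_A(\eta)=\frac{\sum_{i\in A}e^{\eta_i}}{\sum_{i=0}^de^{\eta_i}} .
\]
For independent standard Gumbel variables \(X_i\), this is the probability that the largest \(\eta_i+X_i\) has its index in \(A\)~\cite{Ye}.

\begin{theorem}[Probit mixture for the multinomial logit]\label{thm:choice}
For \(\eps>0\) and \(d\ge2\), there is an equally weighted mixture \(X\) of at most \(C_\eps(\log d)^{3/2}\) normal laws on \(\R^{d+1}\), each with positive definite diagonal covariance, such that
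\begin{equation}\label{eq:choice}
 \sup_{\eta,\,A}\ \bigl|P\bigl(\operatorname*{arg\,max}_i(\eta_i+X_i)\in A\bigr)-\pi_A(\eta)\bigr|\le\eps .
\end{equation}
\end{theorem}

\begin{proof}
Put \(n=\lceil2/\eps\rceil\) and \(\beta=\eps/(8n)\). Use the preceding construction to choose \(X\) with distribution function within \(\beta\) of the product Gumbel law. Fix \(\eta\) and a nonempty proper subset \(A\), and let \(U\) and \(U'\) be the maxima of \(\eta_i+X_i\) over \(A\) and its complement. Each value of their joint distribution function is a value of that of \(X\). So every half-open rectangle for \((U,U')\) has probability within \(4\beta\) of its Gumbel value.

Choose \(-\infty=y_0<\dots<y_n=\infty\) so that each \((y_{j-1},y_j]\) has probability \(1/n\) for \(U'\) under the Gumbel law. The disjoint rectangles \(\{U>y_j,\ y_{j-1}<U'\le y_j\}\) lie in \(\{U>U'\}\). They omit only outcomes with \(U\) and \(U'\) in the same interval, which by independence have Gumbel probability \(1/n\). Hence
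\[
 P(U>U')\ge\pi_A(\eta)-1/n-4n\beta\ge\pi_A(\eta)-\eps .
\]
The same inequality for the complement of \(A\) gives the upper bound.
\end{proof}

Take \(A=\{0\}\) and \(\eta=(0,-x)\) in \eqref{eq:choice}. The vector \((X_i-X_0)_{i=1}^d\) is then a mixture \eqref{eq:mixture} within \(\eps\) of \(\Lam_d\). This completes the proof of Theorem~\ref{thm:main}.

\section{Application to the logistic-normal integral}
\label{sec:application}

Theorem~\ref{thm:main} and \eqref{eq:integral} give one sum of \(O((\log d)^{3/2})\) normal probabilities that has a prescribed accuracy at every \((\eta,V)\). A sum built for a single covariance with bounded diagonal cannot have smaller order.

\begin{corollary}[A fixed covariance]\label{cor:fixed}
Let \(d\ge2\), \(0<\eps<1/2\), and \(\max_iV_{ii}\le v\). For either target, the least number of terms in a mixture \eqref{eq:mixture} with \(\sup_\eta|I(\eta,V)-F(\eta)|\le\eps\) lies between \(c_{\eps,v}(\log d)^{3/2}\) and \(C_\eps(\log d)^{3/2}\), where \(c_{\eps,v}>0\).
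\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:integral}. By \eqref{eq:sandwich}, \(I(\eta,V)\ge1-e^{v/2}t(\eta)\). Put \(\bar m=\sum_ie^{-\eta_i}m_i/t(\eta)\), a centred normal variable of variance at most \(v\). Jensen's inequality gives \(t(\eta+m)\ge t(\eta)e^{-\bar m}\), so \(I(\eta,V)\le e^{v/2}/t(\eta)\). Thus \(F\) is \(\delta\)-separating with \(\delta=(1-2\eps)/(8+2e^{v/2})\), and Theorem~\ref{thm:lower} applies.
\end{proof}

The same order governs the approximation of all categories at once.

\begin{corollary}[Total variation]\label{cor:tv}
Fix \(0<\eps<1/2\). Among positive mixtures \(X\) of nondegenerate normal laws on \(\R^{d+1}\), with arbitrary means and covariances, the least number of terms satisfying \eqref{eq:choice} has exact order \((\log d)^{3/2}\).
\end{corollary}

\begin{proof}
Theorem~\ref{thm:choice} gives the upper bound. For any \(X\) satisfying \eqref{eq:choice}, the differences \(X_i-X_0\) form a mixture within \(\eps\) of \(\Lam_d\), so Theorem~\ref{thm:main} gives the lower bound.
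\end{proof}

Inequality \eqref{eq:choice} can be averaged over any normal law for \(\eta\). Every multinomial logit model with normal random effects is therefore within \(\eps\), in total variation for a single response, of a mixture of \(O((\log d)^{3/2})\) probit models. The weights, shifts, and added variances do not depend on the law of the random effects.

\section{Conclusions}

At any fixed error in \((0,1/2)\), a positive normal mixture for the softmax or for a product of logistic functions needs order \((\log d)^{3/2}\) terms, and that many suffice. The reduction of Monahan and Stefanski therefore extends to many categories at polylogarithmic length, provided that the means vary along with the variances. These results concern the number of terms. Each term is a multivariate normal probability, and our constants are too large to provide practical tables like those of~\cite{MS,Li}.

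Three questions are left open. One is the joint dependence of \(K_d(\eps)\) on \(d\) and \(\eps\). Another is an explicit choice of components to replace the sampling in Lemma~\ref{lem:sampling}. The last is whether signed weights, which Li~\cite{Li} considers in one dimension, lower the exponent \(3/2\). Our lower bounds use positivity throughout.

\appendix

\section{The restricted families}
\label{app:restricted}

This appendix proves Theorem~\ref{thm:restricted}. For the lower bounds we keep the notation of Section~\ref{sec:lower}, and constants may depend on \(\delta\). Let \(\mu_{ik}\) and \(\sigma_{ik}^2\) be the mean and variance of \(Y_i\) in component \(k\). Put \(L=\log d\) and \(h=L+\log\delta\), so that \eqref{eq:exceed} holds with \(S=\{1,\dots,d\}\).

Call \(k\) \emph{retained} if \(w_k\ge\delta/K\) and \(P(Y\le x^*\mid\kappa=k)\ge\delta\). The other labels contribute at most \(2\delta\) to \(P(Y\le x^*)\), so
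\begin{equation}\label{eq:retained}
 P\bigl(Y\le x^*,\ \max_iY_i>h,\ \kappa\text{ retained}\bigr)\ge6\delta .
\end{equation}
Define \(z>0\) by \(\Phi(-z)=\delta/2\). Every retained \(k\) satisfies
\begin{equation}\label{eq:centre}
 a_{ik}(\mu_{ik}-z\sigma_{ik})\ge\delta/2 .
\end{equation}

\subsection{A common covariance}

Lower orthants have Vapnik--Chervonenkis dimension \(d\). The empirical distribution function of \(K\) independent draws from \(G\) therefore has expected uniform error at most \(C\sqrt{d/K}\)~\cite[Theorem~8.3.23]{Ve}. Smoothing gives the upper bound.

For the lower bound, write \(\sigma_{ik}=\sigma_i\). Condition \eqref{eq:sep} in one coordinate gives \(P(|Y_i|\le\log(1/\delta))\ge8\delta\). The density of \(Y_i\) is at most \(1/(\sqrt{2\pi}\sigma_i)\), so every \(\sigma_i\) is at most a constant \(\bar\sigma\).

Let \(\nu_i(y)\) be the total weight of the retained labels with \(\mu_{ik}>y\). By \eqref{eq:centre} and \eqref{eq:budget},
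\[
 \frac\delta2\,\nu_i(y)\le\sum_kw_k\,a_{ik}(y-z\bar\sigma)\le\frac{e^{z\bar\sigma-y}}{\delta}.
\]
Each \(\nu_i(y)\) is zero or at least \(\delta/K\). Hence \(\nu_i(y)\le K\nu_i(y)^2/\delta\le CKe^{-2y}\). With \(Z\) standard normal, \eqref{eq:retained} now gives
\[
 6\delta\le\sum_i\E\,\nu_i(h-\sigma_iZ)\le CKd\,e^{-2h+2\bar\sigma^2}=C'K/d .
\]
This proves the first part.

\subsection{Zero means: Upper bound}

Write a logistic variable as \(\sqrt W Z\), with \(W\) independent of the standard normal \(Z\)~\cite{St}. Its moment generating function shows that \(\E e^{\alpha W/2}<\infty\) for \(\alpha<1\).

Fix \(\rho\in(0,1/4]\) and \(\beta>0\), and put \(H=\log(d/\rho)\) and \(s=(1+\beta)H\). Let \(\theta\) describe the law \(N(0,\min(W,s))\), so that \(a_\theta(y)\le e^{s/2-y}\). On the event \(W>s\), for \(0\le y\le H\),
\[
 e^y\,\Phi(-y/\sqrt W)\le e^{y-y^2/(2W)}\le e^{\alpha W/2},
 \qquad \alpha=1-\Bigl(\frac{\beta}{1+\beta}\Bigr)^2<1 .
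\]
On \([0,H]\), truncation of \(W\) therefore changes the survival function by a relative amount of at most \(2\,\E[e^{\alpha W/2}\one\{W>s\}]\). For \(y<0\) the relative change is at most \(2P(W>s)\). Both tend to zero as \(d\to\infty\).

Thus \(\theta\) is \((\rho,H,e^{s/2})\)-admissible for large \(d\). Lemma~\ref{lem:sampling} gives a zero-mean mixture within \(8\rho\) of \(\Pi_d\) with \(O(d^{(1+\beta)/2}\log d)\) terms. Since \(\beta\) is arbitrary, \(K_d^{\mathrm{scale}}(\eps)\le d^{1/2+o(1)}\).

\subsection{Zero means: Lower bound}

We use Nazarov's inequality~\cite{Na,CCK}. If a centred normal vector has at most \(d\) coordinates, each with standard deviation at least \(\sigma\), then its maximum lies in a given interval of length \(l\) with probability at most \(l(\sqrt{2\log d}+2)/\sigma\).

Put \(h'=L+2\log(1/\delta)\). Lemma~\ref{lem:orthant} gives \(P(Y\le x^*,\ \max_iY_i>h')\le\delta\). Within each component, the maximum over the coordinates with \(\sigma_{ik}>L^{3/4}\) lies in \((h,h']\) with probability \(O(L^{-1/4})\), which is at most \(\delta\) for large \(d\). Let \(\mathcal P\) be the set of pairs \((i,k)\) with \(k\) retained, \(\sigma_{ik}\le L^{3/4}\), and \(a_{ik}(h)>0\). Then \eqref{eq:retained} implies
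\begin{equation}\label{eq:narrow}
 4\delta\le e^{-h}\sum_{(i,k)\in\mathcal P}w_k\,g_{ik}(h).
\end{equation}

Suppose that \(K\le d^{1/2-2\beta}\) for a fixed \(\beta\in(0,1/4)\). Put \(y=(1-\beta)L\), which is below \(h\) for large \(d\). For a pair in \(\mathcal P\), let \(u=u_{ik}\) and \(\psi=\chi\circ u\), as in Lemma~\ref{lem:window}. From \eqref{eq:budget} and \(w_k\ge\delta/K\),
\[
 \psi(y)\ge y-\log K-2\log(1/\delta)\ge(\tfrac12+\beta)L-O(1).
\]
Since \(\chi(\sqrt L)\sim L/2\), we have \(u(y)\ge\sqrt L\) for large \(d\). The mean is zero, so \eqref{eq:centre} gives \(u(-zL^{3/4})\le z\). Convexity of \(u\) and the inequality \(\chi'(u)\ge u\) now yield
\[
 \psi'(y)\ge\frac{u(y)(u(y)-z)}{y+zL^{3/4}}
 \ge\frac{L-z\sqrt L}{(1-\beta)L+zL^{3/4}}\ge1+\beta
\]
for large \(d\), uniformly over \(\mathcal P\). As \(\psi\) is convex, \(g_{ik}(h)\le e^{-\beta(h-y)}g_{ik}(y)\). Substituting in \eqref{eq:narrow} and using \eqref{eq:budget} gives
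\[
 4\delta\le\delta^{-2}e^{-\beta(h-y)} .
\]
This fails for large \(d\), because \(h-y=\beta L+\log\delta\). Hence \(K\ge d^{1/2-o(1)}\) for both targets, which completes the proof of Theorem~\ref{thm:restricted}.

\begin{thebibliography}{99}
\small

\bibitem{AM} D.~F. Andrews and C.~L. Mallows. Scale mixtures of normal distributions. \emph{J. Roy. Statist. Soc. B} 36 (1974), 99--102.

\bibitem{St} L.~A. Stefanski. A normal scale mixture representation of the logistic distribution. \emph{Statist. Probab. Lett.} 11 (1991), 69--70.

\bibitem{MS} J.~F. Monahan and L.~A. Stefanski. Normal scale mixture approximations to \(F^*(z)\) and computation of the logistic-normal integral. In \emph{Handbook of the Logistic Distribution}, Marcel Dekker, 1992, 529--540.

\bibitem{Li} R.~Li. Certified minimax normal-scale mixtures for the logistic-normal integral. arXiv:2611.32270, 2026.

\bibitem{MA} H.~J. Malik and B.~Abraham. Multivariate logistic distributions. \emph{Ann. Statist.} 1 (1973), 588--590.

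\bibitem{FF} S.~Fr\"uhwirth-Schnatter and R.~Fr\"uhwirth. Auxiliary mixture sampling with applications to logistic models. \emph{Comput. Statist. Data Anal.} 51 (2007), 3509--3528.

\bibitem{HNWW} S.~Heinrich, E.~Novak, G.~W. Wasilkowski, and H.~Wo\'zniakowski. The inverse of the star-discrepancy depends linearly on the dimension. \emph{Acta Arith.} 96 (2001), 279--302.

\bibitem{CKT} F.~Chierichetti, R.~Kumar, and A.~Tomkins. Light RUMs. In \emph{Proc. 38th International Conference on Machine Learning}, 2021.

\bibitem{Pi} D.~Pirjol. The logistic-normal integral and the moments of the logistic-normal distribution. arXiv:2607.07889, 2026.

\bibitem{MT} D.~McFadden and K.~Train. Mixed MNL models for discrete response. \emph{J. Appl. Econometrics} 15 (2000), 447--470.

\bibitem{MWY} Y.~Ma, Y.~Wu, and P.~Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

\bibitem{Ni} E.~M. Nikishin. Resonance theorems and superlinear operators. \emph{Russian Math. Surveys} 25(6) (1970), 125--187.

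\bibitem{Eh} A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53 (1983), 281--301.

\bibitem{RT} J.~Radhakrishnan and A.~Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. \emph{SIAM J. Discrete Math.} 13 (2000), 2--24.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Ye} J.~I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{J. Math. Psych.} 15 (1977), 109--144.

\bibitem{Ve} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Na} F.~Nazarov. On the maximal perimeter of a convex set in \(\R^n\) with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, Springer, 2003, 169--187.

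\bibitem{CCK} V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.

\end{thebibliography}

\end{document}
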